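# Stability Limits of Open-Loop Sensor Scheduling over Reversible Channels with Nonnegative Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marelli, Sui, Rohr and Fu gave a stability test for a Kalman filter whose sensors share a lossy channel under a prescribed schedule. We study how much can be gained by changing the schedule. The plant consists of decoupled unstable blocks, each fully measured by its own sensor, and the scheduler receives no acknowledgements. The channel is a reversible hidden Markov chain with nonnegative spectrum, subject to a regularity condition met by finite-state and Gaussian models. We prove a lower bound on the outage probability of every transmission pattern. For equally unstable blocks, it implies that round robin stabilizes the filter whenever any deterministic or random schedule does. For two sensors with unequal growth rates, balanced (Sturmian) schedules tolerate more than 89% of the rates that any schedule tolerates. They are not always optimal, however. For almost all ratios of slots, we construct a finite-state channel on which an irregular schedule is strictly better for both sensors.

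## 1 Introduction

When measurements travel over a lossy network, the expected error covariance of a Kalman filter may diverge. Sinopoli et al. [2] showed that there is a critical loss probability for independent losses, and Park and Sahai [3] determined it. Finite-state Markov channels were treated in [4]. Marelli, Sui, Rohr and Fu [1] allowed a random measurement equation driven by a hidden Markov chain. Their condition is $|\alpha_k|^2\Phi_k<1$, where $\Phi_k$ is the decay rate of the probability that block $k$ remains unobservable.

The main application in [1] is sensor scheduling, either time-based or random. Its example has two blocks, each with its own sensor, transmitting alternately over a quantized Gaussian channel. The schedule is taken as given. Since $\Phi_k$ depends on it, one may ask how far the resulting threshold can be improved.

If each loss reveals the channel state, the outage probability factors over the gaps between transmissions, and Jensen's inequality can be used to compare spacings. A hidden Markov channel has no such factorization. The usual tool is then multimodularity, under which the most regular sequence is optimal [5, 6]. Regular sequences are also extremal for certain products of $2\times2$ matrices [7] and for the scalar Riccati recursion [8]. We know of no such result for outage probabilities with arbitrarily many hidden states. Scheduling with feedback, as in [9], is a different problem.

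We obtain the following results for the plant structure of the example in [1], over channels satisfying Assumption 1 below.

**Lower bound:** We bound the outage probability of any set of slots in terms of its density. This gives a necessary condition for stability under all schedules independent of the channel. For equally unstable blocks, round robin attains it, and the critical case is decided.

**Unequal blocks:** With two sensors, balanced schedules are within a factor $2\sqrt6-4>0.898$ of optimal.

**Counterexample:** This factor cannot be replaced by exact optimality at each ratio of slots. On a twelve-state channel, the schedule $11221211212$ is better for both sensors than the balanced schedule $11212121212$. Similar channels exist for almost all ratios.

Sections 2 and 3 give the notation and the problem, and Section 4 states the results. Section 5 discusses the assumption, Section 6 evaluates the bound, and Section 7 applies it to the example of [1]. The proofs are in Section 8, and Section 9 concludes.

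## 2 Preliminaries

We write $\rho(\cdot)$ for the spectral radius. A bounded function is identified with the operator of multiplication by it. Real powers of a positive semidefinite operator $Y$ are defined spectrally, with $Y^0=I$. A *window* is a set of consecutive integers.

Let $a,b\ge1$ be coprime and $f=a/(a+b)$. The *balanced word* $c(a,b)$ is the cyclic word of length $a+b$ whose $t$-th letter is $1$ if $\lfloor(t+1)f\rfloor>\lfloor tf\rfloor$, and $2$ otherwise. We use two standard facts [10, Ch. 2].

* **(B1)** Consecutive 1s are separated by $\lfloor b/a\rfloor$ or $\lceil b/a\rceil$ letters 2, and symmetrically for consecutive 2s.
* **(B2)** Exchanging the letters turns $c(a,b)$ into $c(b,a)$. The substitution $1\mapsto1$, $2\mapsto21$ turns it into $c(a+b,b)$.

## 3 Problem formulation

Consider $S\ge2$ blocks and sensors,
$$x^{(i)}_{t+1}=A_ix^{(i)}_t+w^{(i)}_t,\qquad y^{(i)}_t=C_ix^{(i)}_t+v^{(i)}_t .$$
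Each $C_i$ has full column rank, and each *growth rate* $r_i=2\log\rho(A_i)$ is positive. The initial state and the white noises $w_t$, $v_t$ are independent, centered and Gaussian. The noise covariances are constant, and that of $w_t$ is positive definite.

At time $t$, only sensor $\sigma_t$ transmits. The channel state $\varrho_t$ is a stationary Markov chain on a standard Borel space, with law $\pi$ and transition operator $\kappa$ on $L^2(\pi)$. Given this chain, packets are lost independently, with probabilities $q(\varrho_t)$. We assume $\bar q=\int q\,d\pi>0$. A quantized channel corresponds to an indicator function $q$. The *outage probability* of a finite set $J$ of slots is
$$Z(J)=\mathbb E\prod_{t\in J}q(\varrho_t).$$
It cannot increase when $J$ is enlarged.

A *schedule* is any random sequence $\sigma$ such that $\sigma$, the channel and the plant variables are mutually independent. It need not be stationary. It is *time-based* if it is deterministic and periodic. *Round robin* repeats $12\cdots S$, and a *balanced schedule* repeats a balanced word.

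The filter knows the schedule and which packets arrived. Let $P_T$ be its prediction error covariance. A schedule is *stabilizing* if
$$G=\sup_{P_0\ge0}\ \limsup_{T\to\infty}\ \mathbb E\operatorname{tr}P_T<\infty .$$

For a time-based schedule of period $\tau$, define the *exponent* of sensor $i$ by
$$e_i(\sigma)=-\frac1\tau\log\rho(W_i),\qquad W_i=W_{i,0}\cdots W_{i,\tau-1},$$
where $W_{i,t}=q\kappa$ if $\sigma_t=i$, and $W_{i,t}=\kappa$ otherwise. For a finite-state channel, $e^{-e_i}$ is the quantity $\Phi$ of [1] for the modes of block $i$.

## 4 Main results

**Assumption 1.** The operator $\kappa$ is self-adjoint and positive semidefinite on $L^2(\pi)$. Also, there are $p>2$ and $H<\infty$ such that $\|\kappa u\|_p\le H\|u\|_2$ for all $u$.

For real $h\ge0$, let
$$N_1(h)=q^{1/2}\kappa^hq^{1/2},\qquad N_2(h)=\kappa^{1/2}\big(\kappa^{1/2}q\kappa^{1/2}\big)^h\kappa^{1/2}.$$
For integer $h$, the first describes a gap of length $h$ between transmissions. The second equals $\kappa(q\kappa)^h$ and describes a run of $h$ transmissions. The norms $\lambda(h)=\|N_1(h)\|$ and $\mu(h)=\|N_2(h)\|$ are at most one and nonincreasing in $h$. Define
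$$E(f)=\begin{cases}-f\log\lambda(1/f),&0<f\le\frac12,\\[2pt] -(1-f)\log\mu\big(f/(1-f)\big),&\frac12\le f<1.\end{cases}$$
The two formulas agree at $1/2$, because $\lambda(2)=\|\kappa q^{1/2}\|^2=\mu(1)$.

**Theorem 1.** *Under Assumption 1, for each $f\in(0,1)$ there is $c_f>0$ with the following property. If $J$ lies in a window of $\ell$ slots and $|J|\le f\ell$, then*
$$Z(J)\ge c_f\,e^{-\ell E(f)} .$$

This motivates defining the *demand* of block $i$ as
$$d_i=\sup\{f\in(0,1):E(f)\le r_i\}.$$

**Theorem 2.** *Consider the system of Section 3 under Assumption 1.*

1. *If some schedule is stabilizing, then $\sum_id_i<1$.*
2. *If $\sum_id_i<1/2$, then some time-based schedule is stabilizing.*
3. *If $\rho(A_i)=\alpha$ for all $i$, the following are equivalent: some schedule is stabilizing; round robin is stabilizing; $\alpha^{2S}\lambda(S)<1$.*

**Theorem 3.** *Let $S=2$ and let Assumption 1 hold.*

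1. *For an integer $k\ge2$, the schedule $c(1,k-1)$ is stabilizing if and only if $r_1<E(1/k)$ and $r_2<E(1-1/k)$. If both inequalities fail, no schedule is stabilizing.*
2. *If some schedule stabilizes a plant with rates $(r_1,r_2)$, then some balanced schedule stabilizes every plant with rates at most $(2\sqrt6-4)(r_1,r_2)$.*

Part 1 suggests that every balanced schedule should be optimal for its ratio of slots. This is false.

**Theorem 4.** *Let $a>b$ be coprime, with continued fraction $a/b=[a_0;a_1,\dots,a_n]$, and suppose that $a_j\ge5$ for some $j\ge1$. Then there are a finite-state channel satisfying Assumption 1, with positive transition probabilities, and a cyclic word $w$ with $a$ letters 1 and $b$ letters 2, such that*
$$e_1(w)>e_1(c(a,b)),\qquad e_2(w)>e_2(c(a,b)).$$
*For $(a,b)=(6,5)$, twelve states suffice. The proportion of coprime pairs $b<a\le Q$ satisfying the hypothesis tends to one as $Q\to\infty$.*

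**Remark 1.** Choose each $r_i$ strictly between the two exponents in Theorem 4. By Lemma 2 below, $w$ is stabilizing, while the expected errors of both blocks are unbounded under the balanced schedule.

## 5 About Assumption 1

**Proposition 1.** *Assumption 1 holds for every finite reversible chain with nonnegative eigenvalues. It also holds for the Gaussian chain $\varrho_t=K\varrho_{t-1}+\varepsilon_t$ with stationary covariance $I$, if $K$ is symmetric with eigenvalues in $[0,1)$.*

*Proof.* In finite dimension all norms are equivalent. In the Gaussian case, $\kappa$ is diagonal in an orthonormal basis of Hermite polynomials, and its eigenvalues are products of powers of those of $K$. Nelson's theorem [11] gives $\|\kappa u\|_p\le\|u\|_2$ whenever $(p-1)\|K\|^2\le1$. ∎

The loss function $q$ is arbitrary in both cases. The next two examples show why positivity and reversibility are assumed.

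**Example 1.** Let a two-state chain change state with probability $1-\epsilon$, and let packets be lost in exactly one state. This chain is reversible. Under $12$, each exponent is $-\frac12\log\frac{1+(1-2\epsilon)^2}2$, which tends to zero with $\epsilon$. Under $1122$, each exponent is at least $\frac14\log(1/\epsilon)$. So alternation can be arbitrarily far from optimal when $\kappa$ has a negative eigenvalue.

**Example 2.** Take a two-state chain with second eigenvalue $\gamma\in(0,1)$, again losing packets in exactly one state. Then
$$\lambda(h)=\bar q+(1-\bar q)\gamma^h. \tag{1}$$
Interleave $S$ independent copies, so that slot $uS+v$ uses step $u$ of copy $v$. The resulting losses are stationary, Markov of order $S$, and nonnegatively correlated. Round robin has exponents $-S^{-1}\log\lambda(1)$. The schedule $\sigma_{uS+v}\equiv u+v\pmod S$ has exponents $-S^{-1}\log\lambda(S)$. Their ratio tends to $S$ as $\gamma\to1$. So nonnegative correlation cannot replace Assumption 1.

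## 6 Computing $E$

The following properties are proved in the appendix.

**Proposition 2.** *Under Assumption 1, $0\le E(f)\le f\log(1/\bar q)$. The function $E$ is nondecreasing and $E(f)/f$ is nonincreasing. In particular, $E$ is continuous and each $d_i$ is positive.*

For a finite-state channel, $E(f)$ requires one symmetric eigenvalue computation. For any channel satisfying Assumption 1 and any integer $k\ge2$, Theorem 1 gives
$$c_{1/k}\lambda(k)^m\le Z(\{k,2k,\dots,mk\})=\langle q^{1/2},N_1(k)^{m-1}q^{1/2}\rangle\le\lambda(k)^{m-1}. \tag{2}$$
Thus $\lambda(k)$ is the decay rate of the outage probability of equally spaced packets.

For instance, let $\varrho_t$ be a circular complex Gaussian autoregression with unit variance and coefficient $\gamma\in[0,1)$. Let $q(\varrho)=e^{-\beta|\varrho|^2}$ with $\beta>0$. The probability in (2) is then $\det(I+\beta[\gamma^{k|i-j|}]_{i,j\le m})^{-1}$. Szegő's limit theorem yields
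$$\lambda(k)=\frac2{B+\sqrt{B^2-4\gamma^{2k}}},\qquad B=1+\gamma^{2k}+\beta(1-\gamma^{2k}). \tag{3}$$

## 7 Application: the two-sensor example

In the example of [1], $A_1$ is a Jordan block with eigenvalue $\alpha_1$, and $A_2=\alpha_2<\alpha_1$. Suppose that $\alpha_2>1$, that the process noise is nondegenerate, and that the Gaussian channel is as in Proposition 1.

By Theorem 3 with $k=2$, alternation is stabilizing exactly when $\alpha_1^4\lambda(2)<1$. This is the threshold found in [1], with equality now shown to be unstable. The same theorem gives the limit of any redesign:
$$\alpha_2^4\lambda(2)\ge1\quad\Longrightarrow\quad G=\infty\ \text{ under every schedule}.$$
Hence another schedule can help the faster block only by using the stability margin of the slower one. For the fading model of Section 6, formula (3) makes both conditions explicit.

## 8 Proof of the main results

Section 8.1 relates stability to outages and proves an inequality for matrix products. Sections 8.2 and 8.3 deduce the necessary and the sufficient conditions. Section 8.4 constructs the counterexample.

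### 8.1 Preliminary results

#### 8.1.1 Bounds on the error covariance

Let $J_i(T,\ell)=\{t:T-\ell\le t<T,\ \sigma_t=i\}$ and $z_i(T,\ell)=\mathbb E\,Z(J_i(T,\ell))$. Since the schedule is independent of the channel, $z_i(T,\ell)$ is the probability that no packet from sensor $i$ arrives in this window. Let $P_T^{(i)}$ be the $i$-th diagonal block of $P_T$.

**Lemma 1.** *There are $c_1,c_2>0$, depending only on the plant, such that*
$$c_1\sum_{\ell<T}e^{r_i\ell}z_i(T,\ell)\le\mathbb E\operatorname{tr}P^{(i)}_T\le c_2\sum_{\ell<T}\|A_i^\ell\|^2z_i(T,\ell)+\|A_i^T\|^2z_i(T,T)\operatorname{tr}P_0 .$$

*Proof.* Condition on the schedule and the losses. Split from each $w_t$ an independent summand $\tilde w_t$ of covariance $c_1I$. Suppose that no packet from sensor $i$ arrives in $[T-\ell,T)$. Then the term $A_i^\ell\tilde w^{(i)}_{T-\ell-1}$ of $x^{(i)}_T$ is independent of the data and of all other terms. It adds at least $c_1e^{r_i\ell}$ to the mean squared error. Averaging gives the lower bound.

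For the upper bound, use the estimate $A_i^{T-t}C_i^\dagger y_t^{(i)}$, where $t<T$ is the last arrival from sensor $i$. Its error is
$$\sum_{\ell<T-t}A_i^\ell w^{(i)}_{T-\ell-1}-A_i^{T-t}C_i^\dagger v_t^{(i)}.$$
Its mean square is at most $c_2\sum_{\ell<T-t}\|A_i^\ell\|^2$, and each window in this sum contains no arrival. If nothing has arrived, use the estimate zero. The Kalman filter does at least as well. ∎

**Lemma 2.** *A time-based schedule is stabilizing if $r_i<e_i(\sigma)$ for all $i$. For a finite-state channel, $r_i\ge e_i(\sigma)$ implies that $\mathbb E\operatorname{tr}P_T^{(i)}$ is unbounded.*

*Proof.* The outage probability of sensor $i$ over $n$ whole periods is $\langle1,W_i^n1\rangle\le\|W_i^n\|$. Gelfand's formula and Lemma 1 give the first claim. In the finite case, discard states of zero mass. The largest row sum of $W_i^n$ is at least $\rho(W_i)^n$, so $\langle1,W_i^n1\rangle\ge\min_x\pi(x)\,\rho(W_i)^n$. Lemma 1, with $T$ a multiple of $\tau$, gives the second claim. ∎

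#### 8.1.2 An inequality for products

The next lemma is the main step. We keep a single diagonal term of a product, and remove the resulting loss by passing to symmetric tensor powers. Tensor powers and counting by types [12] are classical devices. Related bounds for products of nonnegative and diagonal matrices appear in [13, 14].

**Lemma 3.** *Let $N(h)=X^\top Y^hX$, where $X,Y$ are real $d\times d$ matrices and $Y$ is positive semidefinite. Let $h_1,\dots,h_m\ge0$ have mean $\bar h$, and suppose that each $N(h_j)$ has nonnegative entries. Let $\varphi$ be a unit eigenvector of $N(\bar h)$ with eigenvalue $\nu$. If $u\ge0$ is positive on the support of $\varphi$, then*
$$u^\top N(h_1)\cdots N(h_m)u\ \ge\ \nu^m\prod_{x:\varphi_x\ne0}\big(u_x^2/\varphi_x^2\big)^{\varphi_x^2}.$$

*Proof.* The *type* of a sequence in $\{1,\dots,d\}^n$ is its vector $\theta$ of letter frequencies. Let $b_\theta$ be the indicator of the sequences of type $\theta$, normalized to unit length. These vectors form an orthonormal basis of the symmetric tensors, a subspace invariant under every $N(h)^{\otimes n}$.

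In this basis, $u^{\otimes n}$ and all $N(h_j)^{\otimes n}$ have nonnegative entries. Keeping one term of the product gives
$$\big(u^\top N(h_1)\cdots N(h_m)u\big)^n\ge\langle b_\theta,u^{\otimes n}\rangle^2\prod_jF(h_j),\qquad F(h)=\langle b_\theta,N(h)^{\otimes n}b_\theta\rangle .$$
Diagonalizing $Y^{\otimes n}$ shows that $F(h)=\sum_kc_ky_k^h$ with $c_k,y_k\ge0$. Hölder's inequality gives $\prod_jF(h_j)\ge F(\bar h)^m$. Since $N(\bar h)^{\otimes n}$ is positive semidefinite,
$$F(\bar h)\ge\nu^n\langle b_\theta,\varphi^{\otimes n}\rangle^2 .$$

For any vector $v$, we have $\langle b_\theta,v^{\otimes n}\rangle^2=\binom n{n\theta}\prod_xv_x^{2n\theta_x}$. Let $n\to\infty$ with $\theta_x\to\varphi_x^2$, keeping $\theta_x=0$ where $\varphi_x=0$. By Stirling's formula, the $n$-th root of this expression tends to $\prod_x(v_x^2/\varphi_x^2)^{\varphi_x^2}$. For $v=\varphi$ the limit is one. Taking $n$-th roots above proves the lemma. ∎

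**Lemma 4.** *Under Assumption 1, let $(N,u)$ be either $(N_1,q^{1/2})$ or $(N_2,1)$. Let $h_1,\dots,h_m$ be nonnegative integers with mean $\bar h\ge1$, and put $s=2p/(p-2)$. Then*
$$\langle u,N(h_1)\cdots N(h_m)u\rangle\ge H^{-s}\|N(\bar h)\|^{m+s}.$$

*Proof.* 1) Suppose that the state space is finite. We may assume that $\nu=\|N(\bar h)\|>0$. Let $\varphi$ be a corresponding unit eigenvector.

Since $\bar h\ge1$, in both cases $N(\bar h)=u\kappa B$ for a contraction $B$ of $L^2(\pi)$. Hence $\varphi=u\psi$, where $\psi=\nu^{-1}\kappa B\varphi$ satisfies $\|\psi\|_p\le H/\nu$. Jensen's inequality and $\varphi^2\le\psi^2$ give
$$\int\varphi^2\log\psi^2\,d\pi\le\frac2{p-2}\log\int\varphi^2|\psi|^{p-2}d\pi\le s\log\frac H\nu .$$
Apply Lemma 3 in the coordinates $v\mapsto\sqrt\pi\,v$. Its last factor is $\exp(-\int\varphi^2\log\psi^2d\pi)\ge(\nu/H)^s$, as required.

2) In general, take increasing finite partitions that generate the Borel sets, with conditional expectations $\Pi_n$. Then $\kappa_n=\Pi_n\kappa\Pi_n$ and $q_n=\Pi_nq$ define a finite channel satisfying Assumption 1 with the same $p$ and $H$.

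By martingale convergence, $\kappa_n\to\kappa$ strongly and $q_n\to q$ almost everywhere. Strong convergence of contractions is preserved by products and, for positive semidefinite ones, by real powers. So the corresponding operators $N(h)$ converge strongly. The left side of the inequality therefore converges. The norm on the right is lower semicontinuous under strong convergence, so the inequality passes to the limit. ∎

### 8.2 Proof of Theorem 1 and of the necessary conditions

*Proof of Theorem 1.* We may assume $\ell\ge1$.

Let $f\le1/2$. Enlarge $J$ inside its window to $m=\lceil f\ell\rceil$ slots $t_1<\dots<t_m$. Put $t_{m+1}=t_1+\ell$ and $h_j=t_{j+1}-t_j$. Then $1\le\bar h\le1/f$. By the Markov property and Lemma 4,
$$Z(J)\ge Z(\{t_1,\dots,t_{m+1}\})=\langle q^{1/2},N_1(h_1)\cdots N_1(h_m)q^{1/2}\rangle\ge H^{-s}\lambda(1/f)^{f\ell+1+s}.$$

Let $f>1/2$. Enlarge $J$ to $\lfloor f\ell\rfloor$ slots. The remaining slots of the window cut it into $m=\lceil(1-f)\ell\rceil+1$ runs, of lengths $h_j\ge0$. Then $\bar h\le f/(1-f)$, and $\bar h\ge1$ once $\ell\ge\ell_0(f)$. For such $\ell$,
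$$Z(J)\ge\langle1,N_2(h_1)\cdots N_2(h_m)1\rangle\ge H^{-s}\mu\big(f/(1-f)\big)^{(1-f)\ell+2+s}.$$
A shorter window can be extended to length $\ell_0$, which changes only the constant. The norms in both bounds are positive by Proposition 2. ∎

*Proof of Theorem 2(1).* Suppose that $\sum_jd_j\ge1$, and put $f_i=d_i/\sum_jd_j\in(0,1)$. Then $f_i\le d_i$, so $E(f_i)\le r_i$ by Proposition 2.

For every realization of the schedule and every window, some sensor has $|J_i(T,\ell)|\le f_i\ell$. Theorem 1 gives
$$\sum_ie^{r_i\ell}Z(J_i(T,\ell))\ge\min_ic_{f_i}>0 .$$
Take expectations and sum over $\ell<T$. By Lemma 1, $\mathbb E\operatorname{tr}P_T$ grows at least linearly in $T$. ∎

The other necessary conditions follow.

* In Theorem 2(3), $\alpha^{2S}\lambda(S)\ge1$ means $r_i\ge E(1/S)$. Then $d_i\ge1/S$ for all $i$, and no schedule is stabilizing.
* In Theorem 3(1), failure of both inequalities gives $d_1+d_2\ge1$.
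* If one inequality in Theorem 3(1) fails, apply Theorem 1 to that sensor under $c(1,k-1)$, on windows whose length is a multiple of $k$. The lower bound in Lemma 1 diverges.

### 8.3 Proof of the sufficient conditions

Consider a sensor that uses some, but not all, slots of a time-based schedule. Let $g_j$ be the cyclic gaps between its transmissions in one period. Let $h_j$ be the numbers of its transmissions between consecutive slots that it does not use. The spectral radius of a product is invariant under cyclic rearrangement, so
$$\rho(W_i)\le\prod_j\lambda(g_j),\qquad\rho(W_i)\le\prod_j\mu(h_j). \tag{4}$$

Round robin therefore has $e_i\ge E(1/S)$. Likewise, $c(1,k-1)$ has $e_1\ge E(1/k)$ and $e_2\ge E(1-1/k)$. Lemma 2 completes Theorems 2(3) and 3(1).

*Proof of Theorem 2(2).* We use the dyadic rounding of pinwheel scheduling [15]. Choose powers of two $k_i\ge2$ with $d_i<1/k_i\le2d_i$. Since $\sum_i1/k_i<1$, we can greedily assign disjoint residue classes modulo $k_i$ to the sensors, in increasing order of $k_i$. Assign the spare slots periodically in any way, which cannot increase any outage probability. We have $r_i<E(1/k_i)$, so (2) and Lemma 1 give stability. ∎

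*Proof of Theorem 3(2).* By Theorem 2(1), there is a rational $f\in(d_1,1-d_2)$. Thus $r_1<E(f)$ and $r_2<E(1-f)$. By Lemma 2 and symmetry, it suffices to show that a sensor of frequency $f$ in a balanced schedule has exponent at least $(2\sqrt6-4)E(f)$.

Let $x<y$ be adjacent elements of $\{1/k,\,1-1/k:k\ge2\}$ with $x\le f\le y$. Then $y/x\le3/2$. By (B1), the schedule is a concatenation of pieces in which the sensor has frequency $x$ or $y$. These pieces are gaps if $y\le1/2$. Otherwise they are runs, each with one unused slot. By (4), the exponent is at least
$$\frac{(y-f)E(x)+(f-x)E(y)}{y-x}.$$
Proposition 2 gives $E(x)\ge xE(f)/f$ and $E(y)\ge E(f)$. So the exponent is at least $E(f)$ times
$$\frac{xy/f+f-2x}{y-x}\ \ge\ \frac{2\sqrt{xy}-2x}{y-x}\ =\ \frac2{1+\sqrt{y/x}}\ \ge\ 2\sqrt6-4 .\qquad∎$$

### 8.4 Proof of Theorem 4

For a cyclic word $x=x_1\cdots x_n$, write $\rho_x(U_1,U_2)=\rho(U_{x_1}\cdots U_{x_n})$. Say that $w$ *beats* $c$ if they have the same letter counts and
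$$\rho_w(U_1,U_2)<\rho_c(U_1,U_2)$$
for some $U_i=X_iX_i^\top$, where $X_1,X_2$ have nonnegative entries.

#### 8.4.1 First step

We show that $c=c(a,b)$ is beaten when $1<a/b\le6/5$.

By (B1) and (B2), $c$ is a cyclic concatenation of blocks $1(12)^j$ with $j\ge5$. Obtain $w$ by replacing each such block with
$$11221211212\,(12)^{j-5}.$$
The letter counts are unchanged. Let $\delta_0,\dots,\delta_5$ be the standard basis of $\mathbb R^6$. For $z>1$, put
$$\begin{aligned}\xi_0&=z^{14}\delta_0+z^{-1}\delta_1,&\xi_1&=z^{-5}(\delta_1+\delta_2),&\xi_2&=z^{-1}(\delta_2+\delta_3),\\ \xi_3&=\delta_3+\delta_4,&\xi_4&=z^{-1}(\delta_4+\delta_5),&\xi_5&=z\delta_5,\end{aligned}$$
and let $X_1=[\xi_0\ \xi_2\ \xi_4]$ and $X_2=[\xi_1\ \xi_3\ \xi_5]$.

The number $\rho_x$ is the spectral radius of the cyclic product of the $3\times3$ matrices $X_{x_t}^\top X_{x_{t+1}}$. The entries of this product count weighted walks on $\{0,\dots,5\}$, with even positions for letter 1 and odd positions for letter 2. A repeated letter makes the walk stay, and a change of letter makes it move by one. The weights $\langle\xi_i,\xi_j\rangle$ are Laurent polynomials in $z$ with nonnegative integer coefficients. Their degrees are
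$$\text{stay at }0,\dots,5:\quad 28,\,-10,\,-2,\,0,\,-2,\,2;$$
$$\text{move along }01,12,23,34,45:\quad -6,\,-6,\,-1,\,-1,\,0 .$$

On a block of $c$, the walk can stay once at $0$, go to $5$, and return to $0$, spending any extra moves on the edge $45$. This has degree $28-2\cdot14=0$. Hence $\rho_c\ge1$.

On a block of $w$, start with the row vector $v=(z^{-10},1,1)$ and track the degrees of its entries. They refer to positions $(0,2,4)$ at a letter 1, and to $(1,3,5)$ at a letter 2. The last row is the first letter of the next block when $j=5$.

| Index | Letter | Degrees |
|---|---|---|
| 1 | 1 | $(-10,0,0)$ |
| 2 | 1 | $(18,-2,-2)$ |
| 3 | 2 | $(12,-3,-2)$ |
| 4 | 2 | $(2,-3,0)$ |
| 5 | 1 | $(-4,-4,0)$ |
| 6 | 2 | $(-10,-1,0)$ |
| 7 | 1 | $(-16,-2,0)$ |
| 8 | 1 | $(12,-4,-2)$ |
| 9 | 2 | $(6,-3,-2)$ |
| 10 | 1 | $(0,0,-2)$ |
| 11 | 2 | $(-6,-1,-2)$ |
| 12 | 1 | $(-12,-2,-2)$ |

Two further moves take $(-12,-2,-2)$ to $(-8,-3,-2)$ and then to $(-14,-4,-2)$, which is no larger. So for every $j\ge5$, the block maps $v$ to a vector bounded entrywise by $C_jz^{-2}v$, with $C_j$ independent of $z$. As $v$ is positive, $\rho_w\to0$ when $z\to\infty$. Thus $w$ beats $c$.

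#### 8.4.2 Second step

Suppose that $w$ beats $c$ through $X_1,X_2$. Put
$$F=[X_1\ \ \epsilon X_2],\qquad M=F^\top F,\qquad D=\operatorname{diag}(0,\epsilon^{-2}I),$$
with $D$ partitioned like the columns of $F$. Then $FF^\top=U_1+\epsilon^2U_2$ and $FDF^\top=U_2$. Cyclic rearrangement gives
$$\rho_x(M,DM)=\rho_x(U_1+\epsilon^2U_2,U_2)$$
for every word $x$. By continuity of the spectral radius, for small $\epsilon$,
$$\rho_w(M,DM)<\rho_c(M,DM). \tag{5}$$

Both $M$ and $D$ have nonnegative Gram factors. So (5) says that the substitution $1\mapsto1$, $2\mapsto21$ preserves the relation of beating. Exchanging letters also preserves it.

Under the hypothesis of Theorem 4, the subtractive Euclidean algorithm applied to $(a,b)$ reaches a pair of ratio $[1;a_j,\dots,a_n]\in(1,6/5]$. Apply the first step to that pair and reverse the algorithm, using (B2). This gives a word $w$ that beats $c=c(a,b)$.

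#### 8.4.3 Third step

We now build one channel on which both sensors gain. For matrices $M,D$, write
$$R_1(x;M,D)=\rho_x(DM,M),\qquad R_2(x;M,D)=\rho_x(M,DM).$$
By (5) and its version with the letters exchanged, there are pairs $(M_i,D_i)$ with
$$R_i(w;M_i,D_i)<R_i(c;M_i,D_i),\qquad i=1,2.$$
Each $M_i$ is positive semidefinite with nonnegative entries, and each $D_i$ is nonnegative and diagonal.

Replacing $(M_1,D_1)$ by $(\theta^{-1}M_1,\theta^2D_1)$ multiplies its values of $R_1$ by $\theta^{a-b}$, and its values of $R_2$ by $\theta^{b-a}$. Put
$$M=\theta^{-1}M_1\oplus M_2,\qquad D=\theta^2D_1\oplus D_2.$$
The spectral radius of a direct sum is the larger of the two spectral radii. Since $a>b$, for large $\theta$ we get
$$R_i(w;M,D)<R_i(c;M,D),\qquad i=1,2. \tag{6}$$
These inequalities persist after adding a small positive multiple of the all-ones matrix to $M$. Now $M$ has positive entries and is still positive semidefinite. With $\phi$ its unit Perron vector, define
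$$\kappa(x,y)=\frac{M_{xy}\phi_y}{\rho(M)\phi_x},\qquad\pi(x)=\phi_x^2,\qquad q(x)=\frac{D_{xx}}{\max_yD_{yy}}.$$
This is a reversible chain with positive transition probabilities and nonnegative eigenvalues. It is diagonally similar to $M/\rho(M)$. Hence $\rho(W_i)$ equals $R_i$ times a positive factor that depends only on $i$ and the letter counts. So (6) gives both claimed inequalities. For $(6,5)$, each $M_i$ has size six.

Finally, almost every real number has unbounded partial quotients [16]. The open continued fraction intervals that prescribe some $a_j\ge5$, $j\ge1$, therefore cover a set of values $b/a$ of full measure in $(0,1)$. Farey fractions are equidistributed, so the proportion of them lying in this open set tends to one. ∎

## 9 Conclusion

For decoupled, fully measured blocks and channels satisfying Assumption 1, we bounded what any schedule without acknowledgements can achieve. Round robin is exactly optimal for equally unstable blocks, and balanced schedules are nearly optimal for any two blocks. Nevertheless, for almost every ratio of slots there is a channel on which the balanced schedule is strictly dominated. We have not determined the exact stability region for unequal blocks, nor whether this domination can occur on a Gaussian channel of the type in Proposition 1.

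## Appendix: Proof of Proposition 2

Let $\Pi$ be the projection onto constants. Since $\kappa^h\ge\Pi$, we have $\lambda(h)\ge\|q^{1/2}\Pi q^{1/2}\|=\bar q$. Let $Y=\kappa^{1/2}q\kappa^{1/2}$. For $h\ge1$, Jensen's inequality gives $\mu(h)\ge\langle1,Y^h1\rangle\ge\bar q^{\,h}$. This proves the bounds on $E$.

Both $\lambda(h)$ and $\mu(h)$ are suprema of $h$-th moments of spectral measures of mass at most one. So $\lambda(h)^{1/h}$ and $\mu(h)^{1/h}$ are nondecreasing. Together with the monotonicity of $\lambda$, this proves all the monotonicity claims except that $E$ is nondecreasing on $[1/2,1)$.

For that claim, $Y\le\kappa$ gives $\mu(h)=\|Y^{h/2}\kappa Y^{h/2}\|\ge\|Y\|^{h+1}$. Hence, for $\delta>0$,
$$\mu(h+\delta)\le\|Y\|^\delta\mu(h)\le\mu(h)^{1+\delta/(h+1)}.$$
So $-\log\mu(h)/(h+1)$ is nondecreasing, as required. The two monotonicity properties imply continuity. Since $E(f)\to0$ as $f\to0$, each demand is positive. ∎
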